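# Sharp Safety Margins for One-Way and Feedback Interfaces between High-Dimensional Regression and Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe decisions are often made from regression data by letting an estimation layer pass an ambiguity set to an optimization layer. We determine the worst-case cost of this separation for convex programs whose constraints are affine in the parameter. Let $R$ be the root mean square error of least squares. A method has *margin* $c$ if, with probability tending to one, its decision is feasible and costs no more than the robust optimum over the ball of radius $cR$ around the true parameter. We assume Gaussian errors of known variance and allow any designs whose effective dimension grows. If the number of constraints is at least two and subexponential in the effective dimension, the optimal margin is $1$ for sets built without sight of the program, and $1/2$ over all methods. If it is superexponential in the dimension, the constants are $2$ and $\sqrt2$. In the first regime we also find the exact value of feedback. With $T$ solves, one constraint normal returned per solve, worst-case tie-breaking and more than $T$ constraints, the optimal margin $c_T$ is given by a scalar recursion: $c_1=1$, $c_2=\sqrt3/2$, $c_3=4/5$, and $c_T-\frac12\sim(\pi/4T)^{2/3}$.

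## 1. Introduction

In a layered decision architecture, information usually moves in one direction. The estimation layer summarizes the data and their uncertainty, and the optimization layer acts on the summary. Summers and Kamgarpour [1] built such an interface for linear regression from a Wasserstein ball around bootstrap estimates. They observed that their theoretical radius may be far too large and suggested tuning it. This leaves open how much can be gained from a better radius, a better set, or a different architecture.

We answer these questions to first order in high dimension. Several earlier results are related. In a fixed model, estimation followed by distributionally robust optimization is optimal in a large deviations sense [2]. Conservatism can be reduced by rebuilding the set around a first solution [3], validating a path of radii [4], or learning the set from the decision problem [5]. The closest work is that of Yabe and Maehara [6], who use the same benchmark as we do. They record the factor $2$ for confidence ellipsoids, and obtain a dimension-free radius as $n\to\infty$ for a fixed program with a unique optimizer. Known lower bounds identify the order of the loss. Yang and Yuan [7, Proposition 2.1] place the minimax regret of linear optimization between $1-1/\sqrt2$ and $2$ times a Gaussian width, and Blanchard, Carpentier and Gutzeit [8] find the worst separation rate for convex hypotheses up to logarithms. Bounds of this precision cannot distinguish the architectures compared here.

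Our contributions, for Gaussian errors and growing effective dimension, are as follows.

1. We construct linear programs on which no method has margin below $1/2$ with one uncertain constraint, or below $\sqrt2$ with sufficiently many. We give methods matching both constants.
2. We show that one-way interfaces have optimal margin $1$ with few (at least two) constraints and $2$ with many. The scheme of [1] matches these constants once its radius is reset, so further gains require a different architecture.
3. With few constraints, we find the exact optimal margin for each fixed number of solves in a violated-constraint feedback model. The optimal algorithm uses a ball and one extra scenario, and its feedback can be computed from held-out data.
4. We give a program with two constraints on which no tuning of the radius brings the margin below $1$.

The upper bounds also hold for sub-Gaussian errors under a leverage condition.

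Section 2 defines the interfaces and the margin. Section 3 states the main theorem and the lower bounds. Section 4 gives the matching methods, Section 5 gives the example, and Section 6 concludes. Proofs are in the Appendix.

## 2. Interfaces between Data and Decisions

We write $\mathbb B$ for the closed Euclidean unit ball and $h_U(v)=\max_{b\in U}v^\top b$ for the support function of $U$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 The Regression Layer

The data are $y_n=X_n\beta+\varepsilon_n$, where $X_n\in\mathbf R^{n\times p}$ is fixed and has rank $p$. The errors are iid with mean zero and known variance $\sigma^2$. Let $\hat\beta_n$ be the least squares estimate, and put

$$\Sigma=\sigma^2(X_n^\top X_n)^{-1},\qquad R=\sqrt{\operatorname{tr}\Sigma},\qquad p_*=\operatorname{tr}\Sigma/\|\Sigma\|.$$

If $X_n^\top X_n=nI$, then $R=\sigma\sqrt{p/n}$ and the *effective dimension* $p_*$ equals $p$. All limits are taken along a sequence of designs with $p_*\to\infty$. Lower bounds use the first assumption below, and upper bounds hold under either.

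**Assumption 1.** The errors are Gaussian.

**Assumption 2.** The errors satisfy $\|\varepsilon_{ni}\|_{\Psi_2}\le K\sigma$ for a fixed $K$, and $\max_i\Pi_{ii}\ln p\to0$, where $\Pi=X_n(X_n^\top X_n)^{-1}X_n^\top$.

### 2.2 The Optimization Layer and Its Margin

A *program with $m$ constraints* is

$$\text{minimize } f(x)\ \text{ over }x\in\mathcal X\quad\text{subject to}\quad g_j(x,\beta):=A_j(x)^\top\beta+B_j(x)\le0,\quad j=1,\dots,m. \tag{1}$$

Here $\mathcal X$ is compact and convex, $f$ is continuous and convex, and $A_j,B_j$ are affine. This is the form used in [1], with known constraints collected in $\mathcal X$. A decision is *safe* if it is feasible at the true $\beta$. A method may also return $\bot$, which is safe and has cost $+\infty$.

For a nonempty compact convex $U\subset\mathbf R^p$, let $\mathsf P(U)$ be (1) with each constraint imposed at every point of $U$. Its solution is $\bot$ if it is infeasible. Let $V(\beta,r)$ be the value of $\mathsf P(\beta+r\mathbb B)$. A decision $\hat x$ is *$c$-good* if

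$$\hat x\text{ is safe}\quad\text{and}\quad f(\hat x)\le V(\beta,cR).$$

A *method* maps the data and the program to a decision, possibly at random. Let $m$ vary along the sequence of designs. A method *has margin $c$* if its decision is $c$-good with probability tending to one, uniformly over $\beta$ and over programs with at most $m$ constraints. The *optimal margin* of a class of methods is the infimum of the margins available in that class.

The substitution $\beta\mapsto\Sigma^{-1/2}\beta$ preserves (1). Our constants therefore also apply when confidence ellipsoids replace balls, in which case $p_*=p$.

### 2.3 One-Way Interfaces and Bootstrap Ambiguity Sets

A *one-way interface* computes $U$ from the data without seeing the program, and returns a solution of $\mathsf P(U)$.

The scheme of [1] draws $k$ residual bootstrap estimates and takes a Wasserstein ball of radius $\epsilon$ around their empirical distribution. It then limits the worst-case risk of each constraint over this ball. For expectation or conditional value at risk, the worst-case risk of $A^\top\beta+B$ equals $B$ plus a finite sublinear function of $A$. Such a function is a support function, so with risk limit zero the scheme is a one-way interface. For expectation, $U=\beta^*+\epsilon\mathbb B$, where $\beta^*$ is the mean of the bootstrap estimates.

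### 2.4 Interfaces with Feedback

In a *$T$-round interface* the estimation layer still does not see the program. In round $t\le T$ it chooses $U_t$ from the data and the earlier replies. The optimization layer computes a solution $x_t$ of $\mathsf P(U_t)$. A validator with tolerance $\eta\ge0$ then sends one of two replies:

- "accept", which is admissible only if $x_t$ is safe;
- a unit normal $A_j(x_t)/\|A_j(x_t)\|$, which is admissible only if $g_j(x_t,\beta)>-\eta\|A_j(x_t)\|$.

The output is the cheapest accepted decision, or $\bot$ if there is none. As is usual for oracle models, the output must be good for every choice of minimizers and admissible replies. We take $\eta=o(R)$. Section 4 shows how our algorithm obtains these replies from the data alone.

## 3. Optimal Margins and Lower Bounds

For $r>1/2$ set $\tau_0=0$ and $\tau_1=r^2$. For $t\ge1$, as long as $\tau_t<1$, set

$$\tau_{t+1}=\tau_t+\Big(\frac r{\sqrt{\tau_t}}-\sqrt{1-\tau_t}\Big)^2. \tag{2}$$

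Each increment is at least $(r-\frac12)^2$. Let $N(r)$ be the first $t$ with $\tau_t\ge1$, and define

$$c_T=\inf\{r>1/2:\ N(r)\le T\}.$$

**Theorem 1 (Optimal Margins).** *Under Assumption 1, with $T$ fixed, the optimal margins are as follows.*

| Number of constraints | Class of methods | Optimal margin |
|---|---|---|
| $\ln m=o(p_*)$ and $m\ge2$ | one-way interfaces | $1$ |
| $\ln m=o(p_*)$ and $m\ge T+1$ | $T$-round interfaces | $c_T$ |
| $\ln m=o(p_*)$ | all methods | $1/2$ |
| $(\ln m)/p\to\infty$ | one-way interfaces | $2$ |
| $(\ln m)/p\to\infty$ | all methods | $\sqrt2$ |

*Under Assumption 2 the same numbers are upper bounds.*

**Proposition 1 (The Value of Each Solve).** *We have $c_1=1$, $c_2=\sqrt3/2$, $c_3=4/5$, and $c_T>1/2$ for all $T$. As $T\to\infty$,*

$$c_T=\frac12+(1+o(1))\Big(\frac{\pi}{4T}\Big)^{2/3}.$$

The lower bounds hold in a strong form: below the threshold, the probability of success tends to zero.

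**Theorem 2 (Lower Bound for All Methods).** *Suppose Assumption 1 holds. Fix $q\in(0,1)$, $\alpha\in[0,1]$ and $c>0$ with*

$$c^2<2q\alpha+q(1-q)(1-\alpha).$$

*There are linear programs with $O(p)$ variables, $O(p)$ known constraints and $m\le(1-q)^{-\alpha p}$ for which*

$$\sup_{\rm methods}\ \inf_\beta\ P(\hat x\text{ is }c\text{-good})\to0.$$

The choice $\alpha=0$, $q=1/2$ gives $1/2$ with one constraint. The choice $\alpha=1$, $q\uparrow1$ gives $\sqrt2$. With $q=1/2$ and $2^{\alpha p}$ constraints, the bound is $\frac12\sqrt{1+3\alpha}$. Thus, when $p_*$ is of order $p$, the optimal margin equals $1/2$ if and only if $\ln m=o(p)$.

**Theorem 3 (Lower Bounds for Interfaces).** *Suppose Assumption 1 holds.*

*(a) Let $0<c<c_T$. For every $T$-round interface, even with $\eta=0$, there are linear programs with $m=T+1$, parameters $\beta$, and choices of minimizers and replies, for which the output is $c$-good with probability tending to zero. For one-way interfaces and $c<1$, this holds with $m=2$ and any choice of minimizer.*

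*(b) Let $0<c<2$. For every one-way interface the same conclusion holds with $m=e^{O(p)}$ and any choice of minimizer.*

Theorem 2 uses a channel code operated just above capacity. Estimation of such a codeword is known to behave like estimation of a Gaussian vector; see [9]. The constant $\sqrt2$ parallels the doubling of squared error under posterior sampling [10]. The proof of Theorem 3 is a resisting oracle argument [11] that reveals the estimation error along a Brownian path, in the spirit of [12].

**Remark:** These are worst-case statements over programs that vary with the design, so they are compatible with the fixed-program limit in [6]. The tail assumption stated in [1] excludes exactly Gaussian errors. However, conditioning each error on $|\varepsilon_{ni}|\le2\sigma\sqrt{\ln n}$ changes the data law by at most $2/n$ in total variation, and the variance by a factor $1-o(1)$. Theorems 2 and 3 therefore persist for bounded errors, which meet that assumption with a tail constant of order $\sigma\sqrt{\ln n}$.

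## 4. Matching Safety Guarantees and a Tractable Feedback Algorithm

The bootstrap scheme is optimal among one-way interfaces, and it needs no term of order $k^{-1/p}$ in its radius.

**Proposition 2 (Bootstrap Interface).** *Suppose Assumption 1 or 2 holds, and fix $\gamma>0$. Use the scheme of [1] with expectation risk, risk limit zero, $\epsilon=(1+\gamma)R$, and $k\to\infty$ at any rate. It has margin $2+2\gamma$ for any $m$, and margin $1+2\gamma$ if $\ln m=o(p_*)$.*

To do better, we split the data into two independent estimates, constructed in Lemma 3. The working estimate $\bar\beta$ satisfies $\|\bar\beta-\beta\|<\bar R=(1+o(1))R$ with probability tending to one. The validation estimate $\tilde\beta$ is much noisier, but is accurate to $o(R)$ in any one direction.

**Algorithm 1.** Fix $r>1/2$. Set $w_0=0$ and $Q_1=r\mathbb B$. For $t=1,\dots,N(r)$:

1. Send $U_t=\bar\beta+\bar RQ_t+\eta\mathbb B$. Stop if the solution is accepted.
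2. Given the reply $u_t$, let $w_t$ be the point of least norm in
$$\{v:\ u_t^\top v\ge h_{Q_t}(u_t),\ \ w_{t-1}^\top v\ge\|w_{t-1}\|^2\}. \tag{3}$$
Return $\bot$ if this set is empty.
3. If $t<N(r)$, put $s_t=\dfrac{r\,w_t}{\sqrt{1-\tau_t}\,\|w_t\|}$ and $Q_{t+1}=\operatorname{conv}(r\mathbb B\cup\{s_t\})$.

Step 2 is the projection step of Haugazeau's method [13]. Each $\mathsf P(U_{t+1})$ is a convex program with the second-order cone constraints

$$g_j(x,\bar\beta)+(r\bar R+\eta)\|A_j(x)\|\le0,\qquad g_j(x,\bar\beta+\bar Rs_t)+\eta\|A_j(x)\|\le0.$$

The *holdout validator* returns the normal of the first constraint with $g_j(x_t,\tilde\beta)>-\frac\eta2\|A_j(x_t)\|$. It accepts if there is none or if $x_t=\bot$.

**Theorem 4 (Safety with Feedback).** *Suppose Assumption 1 or 2 holds and $\ln m=o(p_*)$. For every fixed $c>r>1/2$ and every $\eta=o(R)$, Algorithm 1 is an $N(r)$-round interface with margin $c$. It retains this margin when run with the holdout validator, a fixed rule for selecting minimizers, and a suitable $\eta=o(R)$.*

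After $t$ rejections, the algorithm has found a direction that carries at least a fraction $\tau_t$ of the squared estimation error. The increment in (2) vanishes when $r=\sqrt{\tau(1-\tau)}$. The maximum of this expression is $1/2$, and the same expression appears as $\sqrt{q(1-q)}$ in Theorem 2.

With arbitrarily many constraints, the holdout data cannot check them all. The next method checks one direction per round.

**Algorithm 2.** Fix $c>\sqrt2$ and $\gamma>0$ with $2+6\gamma<c^2$. Set $\theta_1=\bar\beta$. For $t=1,\dots,\lceil2/\gamma^2\rceil$:

1. Minimize $f(x)$ jointly over $x\in\mathcal X$ and $b\in\theta_t+\bar R\mathbb B$, subject to $g_j(x,b)+cR\|A_j(x)\|\le0$ for all $j$. Return $\bot$ if this is infeasible. Otherwise select a minimizer $(x_t,b_t)$ by a fixed rule.
2. Put $u_t=(\theta_t-b_t)/\bar R$. If $u_t^\top(\tilde\beta-\theta_t)\le2\gamma R$, return $x_t$. Otherwise set $\theta_{t+1}=\theta_t+\gamma Ru_t$.

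Return $\bot$ if the loop ends.

**Theorem 5 (Safety with Any Number of Constraints).** *Under Assumption 1 or 2, Algorithm 2 has margin $c$ for any $m$.*

Step 1 of Algorithm 2 is bilinear in $(x,b)$, and we do not claim that it is tractable.

## 5. An Example

Tuning the radius, as proposed in [1] and analyzed in [4], cannot replace the change of shape in Algorithm 1. Take $R=1$, let the true parameter be $\beta=0$, and consider

$$\text{minimize } z_1+z_2\quad\text{subject to}\quad x^\top\beta\le z_1,\quad\beta_1\le z_2,\quad x\in[-1,1]^p,\ z\in[-3,3]^2.$$

Here $V(0,c)=c$ for $c\le3$. Let $U=\hat\beta_n+\epsilon\mathbb B$, where $\epsilon$ may even be chosen with knowledge of $\beta$.

If $\epsilon<\|\hat\beta_n\|$, some $x$ separates $U$ from the origin. Every minimizer then has $z_1<0$ and is unsafe. Otherwise the cost is at least $\hat\beta_{n1}+\|\hat\beta_n\|$, which tends to $1$ in probability. The same holds for balls around $\beta^*$ when $k\to\infty$. In contrast, three rounds of Algorithm 1 with $r=4/5$ give a safe decision of cost at most $0.81$ with probability tending to one.

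## 6. Conclusions

In high-dimensional Gaussian regression, a suitably sized bootstrap ambiguity set is an optimal one-way interface in both regimes of Theorem 1. The one-way architecture itself costs a factor of $2$ in margin with few constraints and a factor of $\sqrt2$ with many. In the first case, a number of feedback rounds independent of the dimension removes as much of this cost as desired. We have not determined the optimal margin when $\ln m$ is proportional to $p$, or whether $\sqrt2$ can be approached in polynomial time.

## Appendix

We rescale $\beta$ so that $R=1$ and $\|\Sigma\|=1/p_*$. Under Assumption 1, the data are equivalent to $\hat\beta_n\sim\mathcal N(\beta,\Sigma)$ together with independent residuals whose law is free of $\beta$. In the lower bounds we treat those residuals as part of a method's internal randomness. We use five standard facts.

**(F1)** By the Gaussian Poincaré inequality, a 1-Lipschitz function of $G\sim\mathcal N(0,\Sigma)$ has variance at most $1/p_*$. If $G'$ is an independent copy, then $\|G\|^2=1+o_P(1)$ and $G^\top G'=o_P(1)$, since both variances are at most $2/p_*$.

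**(F2)** Let $\xi$ have independent centered coordinates with variance one and $\Psi_2$ norm at most $K$. For some $\kappa=\kappa(K)>0$, every matrix $M$ and vector $v$ satisfy
$$P\big(\big|\|M\xi\|-\|M\|_F\big|>t\big)\le2e^{-\kappa t^2/\|M\|^2},\qquad P(|v^\top\xi|>t)\le2e^{-\kappa t^2/\|v\|^2}.$$
These are [14, Theorem 2.1] and Hoeffding's inequality.

**(F3)** Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $h$, whose mean is $\theta I$. Its spectrum lies in $[\theta/2,2\theta]$ with probability at least $1-2pe^{-\theta/(8h)}$ [15, Theorem 1.1].

**(F4)** For $s,\nu>0$ there are finite sets $\mathcal C_D\subset\{\xi\in\mathbf R^D:\|\xi\|^2=sD\}$ with $D^{-1}\ln|\mathcal C_D|\to\frac12\ln(1+s/\nu)$ as $D\to\infty$, such that nearest-point decoding of a uniform codeword in $\mathcal N(0,\nu I)$ noise has error probability tending to zero [16].

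**(F5)** Let $\xi$ be bounded and let $Z$ be independent standard Gaussian noise. The mutual information $\mathcal I(t)$ between $\xi$ and $\sqrt t\,\xi+Z$ satisfies $\mathcal I'(t)=\frac12\operatorname{mmse}(t)$. Here $\operatorname{mmse}(t)$, the least mean square error of estimating $\xi$, is nonincreasing [17].

### The lower bound for all methods

**Lemma 1.** *Let $q\in(0,1)$, $s=q/(1-q)$ and $\epsilon>0$. There are $D$ and a set $\mathcal C$ of at most $(1+s)^D$ points on the sphere of radius $\sqrt{sD}$ in $\mathbf R^D$ with the following property. If $\xi$ is uniform on $\mathcal C$ and $Y=\xi+Z$ with independent $Z\sim\mathcal N(0,I)$, then*

$$\mathbf E\max_{w\in\mathcal C}w^\top\mathbf E[\xi\mid Y]\le(q+\epsilon)sD.$$

*Proof.* Fix $\gamma\in(0,1)$ and take the codes of (F4) with $\nu=1/(1+\gamma)$. The size bound holds for large $D$.

Put $Y'=\xi+Z/\sqrt{1+\gamma}$. With probability $1-o(1)$, the maximum of $w^\top Y'$ is attained at $w=\xi$. It always exceeds $\xi^\top Y'$ by at most $2\sqrt{sD}\|Y'\|$. By Cauchy–Schwarz, its expectation is at most $sD+o(D)$. Since $\mathbf E\|Y-Y'\|\le\gamma\sqrt D$,

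$$\mathbf E\max_ww^\top Y\le(s+\gamma\sqrt s+o(1))D.$$

Fano's inequality gives $\mathcal I(1+\gamma)\ge\frac D2\ln(1+s+s\gamma)-o(D)$, and the capacity bound gives $\mathcal I(1)\le\frac D2\ln(1+s)$. By (F5),

$$\operatorname{mmse}(1)\ge\frac D\gamma\ln(1+q\gamma)-o(D)\ge(q-\gamma)D$$

for large $D$. Also $\mathbf E\|\xi-qY\|^2=((1-q)^2s+q^2)D=qD$. Orthogonality of conditional expectation now gives $\mathbf E\|\mathbf E[\xi\mid Y]-qY\|^2\le\gamma D$.

The expectation in the lemma is therefore at most $\big(q(s+\gamma\sqrt s)+\sqrt{s\gamma}+o(1)\big)D$. Choose $\gamma$ small and then $D$ large. ∎

*Proof of Theorem 2.* Let $s=q/(1-q)$. Choose $\epsilon>0$ with $c^2+2\epsilon s<2q\alpha+q(1-q)(1-\alpha)$, and fix $D$ and $\mathcal C$ from Lemma 1.

*The program.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Form $J=\lfloor p/D\rfloor$ consecutive blocks of $D$ coordinates, and let $\ell_i=\lambda_{iD}$ be the least eigenvalue in block $i$. Let $P_1$ project onto the first $\lfloor\alpha J\rfloor$ blocks and $P_2$ onto the other blocks. Let $S_1$ and $S_2$ be the corresponding sums of $D\ell_i$.

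Each $D\ell_i$ is at least the sum of the eigenvalues in the next full or partial block. Hence $1-D/p_*\le S_1+S_2\le1$. Since the $\ell_i$ decrease and $J\to\infty$, we also have $S_1\ge\alpha-o(1)$.

Put $\Theta=\prod_{i\le J}\sqrt{\ell_i}\,\mathcal C$, with zeros in any leftover coordinates. Every $w\in\Theta$ has $\|P_aw\|^2=sS_a$ for $a=1,2$. The program minimizes $z\in[-1,1]$ over $x\in\operatorname{conv}\Theta$, subject to

$$A_w(x)^\top\beta\le z\quad(w\in\Theta),\qquad A_w(x)=P_1(w-x)-(1-q)P_2x.$$

There are at most $|\mathcal C|^{\alpha J}\le(1-q)^{-\alpha p}$ distinct uncertain constraints. Using convex weights within each block takes $O(p)$ variables and known constraints.

*The benchmark.* Let $\beta\in\Theta$, and write $A=A_w(\beta)$. Because $\|P_1w\|=\|P_1\beta\|$ and $(1-q)s=q$,

$$A^\top\beta+\tfrac12\|A\|^2=-\tfrac12q(1+q)S_2.$$

Taking $x=\beta$ and using $c\|A\|\le(c^2+\|A\|^2)/2$ gives

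$$V(\beta,c)\le\tfrac12c^2-\tfrac12q(1+q)S_2. \tag{4}$$

The right side is an allowed value of $z$, since it lies in $[-1,1]$. In particular, $\bot$ is not good.

*Any method.* Draw $\beta$ uniformly from $\Theta$, so that its blocks are $\beta_i=\sqrt{\ell_i}\xi_i$ with independent $\xi_i$. Give the method $Y_i=\xi_i+Z_i$, with independent standard Gaussian $Z_i$. It can simulate $\hat\beta_n$ by rescaling and adding independent noise. If it returns $\bot$, define $\hat x$ as any fixed point of $\Theta$.

Let $H_i=\max_{w\in\mathcal C}w^\top\mathbf E[\xi_i\mid Y_i]$. Then

$$\hat x_i^\top\beta_i\le\ell_iH_i+\hat x_i^\top(\beta_i-\mathbf E[\beta_i\mid Y_i]).$$

The $H_i$ are independent and bounded by $sD$. Given all observations and the method's randomness, the last terms are independent and centered, with variances at most $(\ell_isD)^2$. Summed over a fixed set of blocks, each of the two terms thus has variance at most $\sum_i(\ell_isD)^2\le s^2D/p_*$. By Lemma 1, uniformly over methods,

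$$\hat x^\top P_a\beta\le(q+\epsilon)sS_a+o_P(1),\qquad a=1,2.$$

A safe decision satisfies the constraint indexed by $w=\beta$, so

$$\hat z\ge sS_1-\hat x^\top P_1\beta-(1-q)\hat x^\top P_2\beta\ge qS_1-q^2S_2-\epsilon s-o_P(1).$$

By (4), a good decision requires $c^2\ge2qS_1+q(1-q)S_2-2\epsilon s-o_P(1)$. Since $2q\ge q(1-q)$, the choice of $\epsilon$ makes this an event of vanishing probability. The infimum over $\beta$ is at most the average over $\Theta$. ∎

### The lower bounds for interfaces

Let $\beta_0\in\mathbf R^p$, $\gamma\in(0,2]$ and $M>0$, and let $\mathcal A$ be a finite set of unit vectors. Consider the program

$$\text{minimize } z\quad\text{subject to}\quad x^\top(\beta-\beta_0)\le z-\gamma,\qquad v^\top(\beta-\beta_0)\le z\quad(v\in\mathcal A), \tag{5}$$

over $x\in[-M,M]^p$ and $z\in[-1,3]$. Put $\psi(U)=\max_{v\in\mathcal A}h_{U-\beta_0}(v)$.

**Lemma 2.** *Suppose the true parameter is $\beta_0$ and $c\le\gamma$.*

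*(i) If $\psi(U)>\gamma$, every solution of $\mathsf P(U)$ is safe and is not $c$-good.*

*(ii) If $\psi(U)<\gamma$ and $\beta_0\notin U$, every solution is unsafe.*

*(iii) If $\psi(U)<\gamma$ and $h_{U-\beta_0}(u)\le-3/M$ for a unit vector $u$, then some solution has $u$ as an admissible reply.*

*Proof.* A point $(x,z)$ is safe exactly when $z\ge\gamma$, and $(0,\gamma)$ shows that $V(\beta_0,c)=\gamma$. Every point feasible for $\mathsf P(U)$ has $z\ge\psi(U)$, which gives (i).

In (ii), separation gives an allowed $x$ with $h_{U-\beta_0}(x)<0$, so the optimal value is below $\gamma$. In (iii), the point $x=Mu$, $z=\max(\psi(U),-1)$ is feasible and optimal. It violates the first constraint, whose unit normal is $u$. ∎

*Proof of Theorem 3.* (a) Choose $r\in(\max(c,\frac12),c_T)$, which is possible by Proposition 1. Then $\tau_1<\dots<\tau_T<1$. Set $\epsilon=(r-c)/3$ and $M=6/\epsilon$.

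*A random program.* Draw independently $\beta\sim\mathcal N(0,p^2\Sigma)$, $G\sim\mathcal N(0,\Sigma)$, a uniform $\gamma\in[c,c+\epsilon]$, and a Brownian motion $W$ with $\operatorname{Cov}W_1=\Sigma$. Set $\hat\beta_n=\beta-W_1$. Use (5) with $\beta_0=\beta$ and $\mathcal A=\{v_0,\dots,v_{T-1}\}$, where

$$v_0=\frac G{\|G\|},\qquad v_t=\frac{W_{\tau_t}-\tau_tW_1}{\|W_{\tau_t}-\tau_tW_1\|}.$$

The bridge $(W_\tau-\tau W_1)_{\tau\le1}$ is independent of $W_1$. Hence, given $\beta$, $G$, $\gamma$ and the bridge, the program is fixed and the data have the correct law. It suffices to show that the overall probability of success tends to zero.

We may instead take $\hat\beta_n\sim\mathcal N(0,p^2\Sigma)$ independent of $(W,G,\gamma)$, and put $\beta=\hat\beta_n+W_1$. The Kullback–Leibler divergence between the two joint laws is $\mathbf E\,W_1^\top\Sigma^{-1}W_1/(2p^2)=1/(2p)$, so their total variation distance vanishes. Let $\mathcal F_t$ be generated by $\hat\beta_n$, the internal randomness, and $W$ up to time $\tau_t$.

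*Virtual runs.* Fix one of the $2^T$ patterns of acceptances and rejections, and run the interface with that pattern. In round $t$, let $d_t=\operatorname{dist}(\hat\beta_n+W_{\tau_t},U_t)$. Let $u_t$ be the unit vector pointing to $\hat\beta_n+W_{\tau_t}$ from its projection on $U_t$, or a fixed unit vector if $d_t=0$. Reply with $u_t$ whenever the pattern calls for rejection. Then $U_t$ is $\mathcal F_{t-1}$-measurable and $u_t$ is $\mathcal F_t$-measurable.

When $d_t>0$, independence of increments gives

$$h_{U_t-\beta}(u_t)=-d_t-u_t^\top(W_1-W_{\tau_t})=-d_t+o_P(1). \tag{6}$$

We claim that also

$$\psi(U_t)\ge r-d_t-o_P(1). \tag{7}$$

For $t\ge2$, write $\tau=\tau_{t-1}$, $\ell=\sqrt{\tau_t-\tau}$ and $Z=(W_1-W_\tau)/\sqrt{1-\tau}$. Given $\mathcal F_{t-1}$, the point $b=\hat\beta_n+W_\tau-\ell Z$ has the same Gaussian law as $\hat\beta_n+W_{\tau_t}$. Their distances to $U_t$ have the same conditional mean and, by (F1), conditional variances at most $1/p_*$. Therefore

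$$\psi(U_t)\ge v_{t-1}^\top(b-\beta)-\operatorname{dist}(b,U_t)=v_{t-1}^\top(b-\beta)-d_t-o_P(1).$$

Now $b-\beta=-(\ell+\sqrt{1-\tau})Z$, and $v_{t-1}$ is the direction of $(1-\tau)W_\tau-\tau\sqrt{1-\tau}\,Z$. By (F1), $v_{t-1}^\top Z=-\sqrt\tau+o_P(1)$. Recursion (2) says that $\sqrt\tau(\ell+\sqrt{1-\tau})=r$, which proves (7).

For $t=1$, the same argument applies with $b=\hat\beta_n+rG$, since $v_0^\top(b-\beta)=r\|G\|-v_0^\top W_1=r+o_P(1)$.

*An admissible run.* The virtual runs do not depend on $\gamma$, so $\psi(U_t)\ne\gamma$ almost surely. With probability tending to one, the errors in (6) and (7) are below $\epsilon/2$ for all rounds of all patterns. On that event we choose the pattern one round at a time.

If $\psi(U_t)>\gamma$, accept. This is admissible, and the decision is not good, by Lemma 2(i). Otherwise (7) gives $d_t\ge\epsilon$, and (6) gives $h_{U_t-\beta}(u_t)\le-\epsilon/2=-3/M$. By Lemma 2(ii) and (iii), every solution is unsafe, and one of them admits the reply $u_t$.

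This produces an admissible run in which no decision is good. In the first round the conclusion holds for every minimizer, which proves the one-way statement.

(b) Choose $\epsilon\in(0,1)$ with $c+\epsilon<2(1-\epsilon)$. Let $\mathcal A$ be an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^p$ points. Take $\beta$, $W$, $\gamma$ and the change of measure as in (a).

By Lemma 2, success almost surely requires $\beta\in U$ and $\psi(U)<c+\epsilon$. Given $\mathcal F_0$, the point $b=\hat\beta_n-W_1$ has the same law as $\beta$, and $b-\beta=-2W_1$. By (F1),

$$\psi(U)\ge(1-\epsilon)\|b-\beta\|-\operatorname{dist}(b,U)=2(1-\epsilon)-\operatorname{dist}(\beta,U)-o_P(1).$$

The two requirements therefore hold together with vanishing probability. ∎

### The upper bounds

**Lemma 3.** *Suppose Assumption 1 or 2 holds and $\ln m=o(p_*)$. There are independent estimators $\bar\beta,\tilde\beta$ and deterministic numbers $1\le\bar R\to1$ and $\eta_0\to0$ with the following properties, uniformly in $\beta$. First, $P(\|\bar\beta-\beta\|<\bar R)\to1$. Second, for each fixed $T$ and for $b=\bar\beta$ and $b=\tilde\beta$,*

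$$m^T\sup_{\|u\|\le1}P\big(|u^\top(b-\beta)|>\eta_0\big)\to0.$$

*Proof.* Let $\theta\to0$ slowly enough that $\eta_0:=(\ln(2m)/(\theta p_*))^{1/4}\to0$. Under Assumption 2, require also that $\max_i\Pi_{ii}\ln p=o(\theta)$.

Under Assumption 1, use the randomized split of [18]. Draw $G\sim\mathcal N(0,\Sigma)$ and set $\bar\beta=\hat\beta_n+\sqrt\theta\,G$ and $\tilde\beta=\hat\beta_n-G/\sqrt\theta$. These are jointly Gaussian and uncorrelated.

Under Assumption 2, keep each row independently with probability $\theta$, and apply (F3) to the outer products of the rows of $X_n(X_n^\top X_n)^{-1/2}$. This shows that some set $H$ of rows satisfies $\frac\theta2X_n^\top X_n\preceq X_H^\top X_H\preceq2\theta X_n^\top X_n$. Fix such a set. Let $\tilde\beta$ and $\bar\beta$ be the least squares estimates on $H$ and on its complement.

In both cases $\operatorname{Cov}\bar\beta\preceq\Sigma/(1-2\theta)$ and $\operatorname{Cov}\tilde\beta\preceq2\Sigma/\theta$. By (F2), the first claim holds with $\bar R=(1-2\theta)^{-1/2}+p_*^{-1/4}$. The probabilities in the second claim are eventually at most $2\exp(-\kappa\ln(2m)/(2\eta_0^2))$, which is $o(m^{-T})$. ∎

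**Lemma 4.** *Let $\frac12<r\le a<1$ and $\rho=\sqrt{1-a^2}$. Let $e,u$ be unit vectors and put $H=\max(r,\ r\,u^\top e/\rho)$. If $e^\top v\ge a$ and $u^\top v\ge H$, then $\|v\|^2\ge a^2+(r/a-\rho)^2$.*

*Proof.* The numbers $\lambda=(a-r\rho)/a^2$ and $\mu=(r-a\rho)/a^2$ are nonnegative. They satisfy $\lambda+\mu\rho=a$ and $\lambda\rho+\mu=r$. Since $u^\top e\le\rho H/r$, we have $H-\lambda u^\top e\ge H\mu/r\ge\mu$. Expanding $\|v-\lambda e-\mu u\|^2\ge0$ gives

$$\|v\|^2\ge2\lambda a-\lambda^2-\mu^2+2\mu(H-\lambda u^\top e)\ge a^2-(a-\lambda)^2+\mu^2=a^2+\mu^2a^2.$$

Finally, $\mu a=r/a-\rho$. ∎

*Proof of Theorem 4.* Put $\zeta=(\beta-\bar\beta)/\bar R$ and $T=N(r)$. If $V(\beta,c)<\infty$, fix a minimizer $x^\circ$ attaining it, and let $n_j$ be the unit vectors along its nonzero $A_j(x^\circ)$. These vectors are not random. By Lemma 3, with probability tending to one uniformly,

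$$\|\zeta\|<1\quad\text{and}\quad|n_j^\top\zeta|\le\eta_0\ \text{ for all }j.$$

We work on this event and assume at first that all replies are admissible.

*Safety.* Since $x_t$ is feasible for $\mathsf P(U_t)$, a reply $u_t$ satisfies $u_t^\top\beta>h_{U_t}(u_t)-\eta$. Equivalently, $u_t^\top\zeta>h_{Q_t}(u_t)$. By induction, $\zeta$ lies in the set (3), because the projection inequality then gives $w_t^\top\zeta\ge\|w_t\|^2$ for the next round.

We have $\|w_1\|^2=r^2=\tau_1$. Lemma 4, with $a=\sqrt{\tau_t}$ and $e=w_t/\|w_t\|$, shows inductively that $\|w_t\|^2\ge\tau_t$. A rejection in round $T$ would give $1\le\|w_T\|\le\|\zeta\|<1$. So some decision is accepted, and it is safe.

*Cost.* Suppose $V(\beta,c)<\infty$, since otherwise nothing remains to prove. With the same $a$ and $e$, we have $e^\top\zeta\ge a$, and so $\|e-a\zeta\|^2\le1-a^2$. It follows that

$$n_j^\top e\le\|e-a\zeta\|+a|n_j^\top\zeta|\le\sqrt{1-\tau_t}+\eta_0.$$

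Thus, in every round, $h_{Q_t}(n_j)\le r+r\eta_0/\sqrt{1-\tau_{T-1}}=r+o(1)$. Consequently

$$h_{U_t}(n_j)-n_j^\top\beta=\bar R\big(h_{Q_t}(n_j)-n_j^\top\zeta\big)+\eta\le r+o(1),$$

which is eventually below $c$. Hence $x^\circ$ is feasible in every round, and the accepted decision costs at most $V(\beta,c)$.

*The holdout validator.* Take $\eta=2\eta_0$. A reply is admissible whenever $|u^\top(\tilde\beta-\beta)|\le\eta_0$ for all unit normals $u$ of the current decision. We count transcripts as in [19]. Given $\bar\beta$, the decision in round $t$ is determined by the indices of the $t-1$ constraints returned earlier. Thus at most $Tm^T$ normals can occur, and their list is independent of $\tilde\beta$. Lemma 3 and a union bound show that all replies are admissible with probability tending to one. ∎

*Proof of Theorem 5.* Use Lemma 3 with $m=1$. If the stopping test is ignored, the sequence $(\theta_t,u_t)$ does not depend on $\tilde\beta$ and has bounded length. So, with probability tending to one, $\|\beta-\theta_1\|<\bar R$ and $|u_t^\top(\tilde\beta-\beta)|\le\gamma$ for all $t$.

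On this event, an update occurs only if $u_t^\top(\beta-\theta_t)>\gamma$. Since $\|u_t\|\le1$,

$$\|\beta-\theta_{t+1}\|^2\le\|\beta-\theta_t\|^2-\gamma^2.$$

Eventually $\bar R^2<2$, so the algorithm returns within the loop. The choice $b=\beta$ is allowed in every round, so the output costs at most $V(\beta,c)$. If $x_t$ is returned, then

$$\|\beta-b_t\|^2=\|\beta-\theta_t\|^2+\|\theta_t-b_t\|^2+2\bar R\,u_t^\top(\beta-\theta_t)\le2\bar R^2+6\gamma\bar R.$$

This is eventually below $c^2$. Since $x_t$ is feasible throughout $b_t+c\mathbb B$, it is safe. ∎

*Proof of Proposition 2.* Given the data, $\beta^*-\hat\beta_n$ is centered with covariance $\hat\sigma^2(X_n^\top X_n)^{-1}/k$. Here $\hat\sigma^2\le\|\varepsilon_n\|^2/n$ is the variance of the centered residuals. Hence $\mathbf E\|\beta^*-\hat\beta_n\|^2\le1/k$, and (F2) gives $\|\beta^*-\beta\|=1+o_P(1)$.

With probability tending to one, therefore, $\beta\in U\subset\beta+(2+2\gamma)\mathbb B$. This proves safety and the first margin. If $\ln m=o(p_*)$, let $n_j$ be the unit normals of a minimizer for $V(\beta,1+2\gamma)$, when one exists. By (F2), $\max_j|n_j^\top(\beta^*-\beta)|=o_P(1)$. That minimizer is then feasible for $\mathsf P(U)$ with probability tending to one. ∎

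### The constants

*Proof of Proposition 1.* Since $\tau_1=r^2$, we have $c_1=1$. For $r<1$, write $\rho=\sqrt{1-r^2}$. Then $\tau_2=2-2\rho$, which is at least $1$ exactly when $r\ge\sqrt3/2$. Below that value, $\tau_3\ge1$ exactly when $r^2\ge4\tau_2(1-\tau_2)$. This reads $1+\rho\ge8(2\rho-1)$, or $r\ge4/5$.

Now put $r=\frac12+\epsilon$ and $\tau=\frac12+\xi$. The increment in (2) is

$$\Delta(\xi)=\frac1\tau\Big(\epsilon+\frac{\xi^2}{\frac12+\sqrt{\frac14-\xi^2}}\Big)^2.$$

Fix a small $\omega>0$ and let $\epsilon\to0$. Steps with $|\xi|>\omega$ have length at least $\omega^4$, so there are $O(\omega^{-4})$ of them. For $-\frac14\le\xi\le0$ we have $\Delta\le4(\epsilon+2\xi^2)^2\le8\epsilon^2+|\xi|/2$. Hence the iteration enters $[-\omega,\omega]$ at a point below $-\omega/3$.

Inside this interval, $\Delta=(2+O(\omega))(\epsilon+\xi^2)^2$, and $\epsilon+\xi^2$ changes by a factor $1+O(\omega)$ during a step. Each step therefore contributes $1+O(\omega)$ to the integral

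$$\int_{\mathbf R}\frac{d\xi}{2(\epsilon+\xi^2)^2}=\frac\pi4\epsilon^{-3/2}.$$

The part of the integral with $|\xi|>\omega/3$ is $O(\omega^{-3})$. Letting $\epsilon\to0$ and then $\omega\to0$ gives $N(\frac12+\epsilon)\sim\frac\pi4\epsilon^{-3/2}$. This implies both $c_T>1/2$ and the stated expansion. ∎

*Proof of Theorem 1.* Theorem 2 gives the lower bounds for all methods, and Theorem 3 gives those for interfaces. When $(\ln m)/p\to\infty$, programs with $e^{O(p)}$ constraints are eventually allowed. Proposition 2 gives the upper bounds $1$ and $2$. Theorem 4 gives $c_T$, and with the holdout validator it gives every margin above $1/2$ from the data alone. Theorem 5 gives $\sqrt2$. ∎
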